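# The Continuum Problem for HyperQPTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every satisfiable HyperLTL sentence has a countable model. For its extension HyperQPTL, Regaud and Zimmermann exhibited a satisfiable sentence all of whose models have the size of the continuum. We ask which sizes in between a smallest model can have.

Call a sentence tame if it has no universal trace quantifier and its prefix avoids one pattern of four quantifiers. We prove in ZFC that a satisfiable tame sentence either has a countable $\omega$-regular model or only has models of size at least the pseudo-intersection number $\mathfrak p$. Deciding whether the first case holds is $\Sigma^0_1$-complete. Assuming Martin's axiom and $\aleph_1<\mathfrak c$, we classify all prefixes: a prefix admits a least model size strictly between $\aleph_0$ and $\mathfrak c$ if and only if it contains one of four explicit patterns.

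## 1 Introduction

Hyperproperties [8] constrain several executions of a system at once. They are commonly specified in HyperLTL [7], which adds trace quantifiers to LTL, or in HyperQPTL [19, 9], which also has quantifiers over propositions. A model of a sentence is a nonempty set of traces, so its size is at most the cardinality $\mathfrak c$ of the continuum.

The size of models governs the complexity of satisfiability. HyperLTL has the countable model property [10], and its satisfiability problem is $\Sigma^1_1$-complete [12]. Regaud and Zimmermann [20] showed that HyperQPTL satisfiability is $\Sigma^2_1$-complete. Their lower bound rests on the sentence
$$\theta_{\mathit{all}}=\forall q.\ \exists\pi.\ \mathbf G(q\leftrightarrow \mathtt l_\pi),$$
whose models all have size $\mathfrak c$. Writing $\mu(\varphi)$ for the least size of a model of a satisfiable sentence $\varphi$, we consider the following questions:

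- Which values can $\mu$ take for sentences like $\theta_{\mathit{all}}$?
- Which quantifier prefixes can force a value strictly between $\aleph_0$ and $\mathfrak c$?
- Can one decide whether $\mu(\varphi)$ is countable?

Continuum problems have been studied for automata before. Definable sets in $\omega$-automatic structures are countable or of size $\mathfrak c$ [16, 1], and uncountable $\omega$-automatic graphs have a clique or anticlique of size $\mathfrak c$ [15]. For one-counter automata, the size of the complement of a language may depend on the model of set theory [11]. These results concern the size of definable or homogeneous sets. In contrast, a sentence $\forall q.\,\exists\pi.\,\psi$ asks for an arbitrary set that contains a witness for every $q$. The least size of such a set is a uniform cardinal characteristic in the sense of Blass [3], given by an $\omega$-regular relation. Earlier work on HyperQPTL prefixes [9, 6] concerns the decidability of satisfiability. We know of no previous result on least model sizes between $\aleph_0$ and $\mathfrak c$.

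Changing only the matrix of $\theta_{\mathit{all}}$ already yields classical cardinals such as $\mathfrak b$, $\mathfrak d$, and $\mathfrak s$ (Section 3). So ZFC does not prove that such sentences obey the continuum hypothesis. Here, we show that there is nevertheless a gap. Write $\forall_\pi,\exists_\pi$ for trace quantifiers and $\forall_q,\exists_q$ for propositional ones. A sentence is *tame* if its prefix contains neither $\forall_\pi$ nor the subsequence $\forall_q\exists_q\forall_q\exists_\pi$.

Our main result (Theorem 2) is that a tame sentence with a model of size less than $\mathfrak p$ has a countable $\omega$-regular model, namely the set of all traces with some fixed eventual period. In particular, the least size of a set of witnesses for an $\omega$-regular relation is never strictly between $\aleph_0$ and $\mathfrak p$. The analogous statement for Borel relations fails if $\aleph_1<\mathfrak p$. We also show that the existence of a countable model is $\Sigma^0_1$-complete for tame sentences, with hardness already for the prefix of $\theta_{\mathit{all}}$ (Theorem 3).

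Finally, we determine how far the gap extends (Theorem 4). Assuming Martin's axiom and $\aleph_1<\mathfrak c$, a prefix admits a sentence with $\aleph_0<\mu(\varphi)<\mathfrak c$ if and only if it has one of
$$\forall_q\exists_\pi\forall_\pi,\qquad \forall_\pi\forall_q\exists_\pi,\qquad \forall_q\forall_\pi\exists_\pi,\qquad \forall_q\exists_q\forall_q\exists_\pi$$
as a subsequence. Each of these patterns yields the value $\aleph_1$, and the first three do so in ZFC.

## 2 Preliminaries

We work in ZFC. Countable sets may be finite, and subsequences need not be contiguous. We identify subsets of $\mathbb N$ with words in $\{0,1\}^\omega$, and tuples of equally long words with words over the product alphabet. We write $w[a,b)$ for $w(a)\cdots w(b-1)$, and $w=^*w'$ if $w$ and $w'$ differ at only finitely many positions. For an infinite $A\subseteq\mathbb N$, the phrase "for large $a<b$ in $A$" means "for all $a<b$ in $A$ with $a$ sufficiently large".

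A *morphism* is a semigroup morphism $h$ from the nonempty finite words over some alphabet to a finite semigroup. Fix one, and let $A\subseteq\mathbb N$ be infinite. An $\omega$-word $w$ has

- *head* $s$ along $A$ if $h(w[0,a))=s$ for large $a\in A$, and
- *tail* $e$ along $A$ if $h(w[a,b))=e$ for large $a<b$ in $A$.

If $w$ has tail $e$, then $ee=e$, and $w$ has a head $s$ with $se=s$. We call $(s,e)$ the *type* of $w$ along $A$. Types are preserved when passing to infinite subsets of $A$, and tails are preserved under $=^*$.

We use the following facts on $\omega$-regular languages (see [18]). They include the LTL-definable ones, are effectively closed under Boolean operations and projection, and have a decidable emptiness problem. Each nonempty one contains an ultimately periodic word. Furthermore, each $\omega$-regular $L$ is *recognized* by a morphism: two words of the same type, along possibly different sets, are both in $L$ or both outside of $L$.

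The *pseudo-intersection number* $\mathfrak p$ satisfies $\aleph_1\le\mathfrak p\le\mathfrak c$, and Martin's axiom (MA) implies $\mathfrak p=\mathfrak c$ [4]. We need three properties.

**(P1)** Given fewer than $\mathfrak p$ subsets of a countable set, all of whose finite intersections are infinite, some infinite set is contained in each of them up to finitely many elements.

**(P2)** Given an infinite $A_0\subseteq\mathbb N$ and fewer than $\mathfrak p$ maps from pairs $a<b$ to finite sets, there is an infinite $A\subseteq A_0$ such that each map is constant for large $a<b$ in $A$. The threshold may depend on the map.

**(P3)** If $K$ is finite and $|J|\le\mathfrak c$, then some countable $V\subseteq K^J$ is *dense*: every map from a finite subset of $J$ to $K$ extends to an element of $V$.

Property (P1) is the defining property of $\mathfrak p$. Property (P2) follows from [4, Theorem 3.5] and $\mathfrak p\le\min(\mathfrak b,\mathfrak s)$. Property (P3) is a case of the Hewitt–Marczewski–Pondiczery theorem: embed $J$ into $\{0,1\}^\omega$ and take the maps that depend only on a prefix of fixed length.

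## 3 HyperQPTL

In this section, we recall the logic and give examples of least model sizes.

### 3.1 Syntax and Semantics

Let $\mathrm{AP}$ be a nonempty finite set of propositions and $\Gamma=2^{\mathrm{AP}}$. A trace is a word in $\Gamma^\omega$. Formulas are given by
$$\begin{aligned}\varphi&::=\exists\pi.\,\varphi\mid\forall\pi.\,\varphi\mid\exists q.\,\varphi\mid\forall q.\,\varphi\mid\psi\\ \psi&::=\mathtt p_\pi\mid q\mid\neg\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi\end{aligned}$$
with $\mathtt p\in\mathrm{AP}$. The other connectives and the operators $\mathbf F$ and $\mathbf G$ are abbreviations. As we count quantifiers, we take $\mathbf U$ as primitive.

Over a nonempty set $T$ of traces, $\pi$ ranges over $T$ and $q$ ranges over $\{0,1\}^\omega$. The quantifier-free *matrix* is evaluated as an LTL formula on the tuple of chosen words, where $\mathtt p_\pi$ reads $\mathtt p$ on the trace bound to $\pi$. If the sentence holds, then $T$ is a model.

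In [20], a propositional quantifier instead overwrites $q$ uniformly on all traces. Renaming the quantified propositions apart turns that semantics into ours and changes neither the prefix nor $\mu$.

### 3.2 Cardinal Characteristics as Model Sizes

An infinite set $\{i_0<i_1<\cdots\}$ determines the *blocks* $I_n=[i_n,i_{n+1})$. For quantifier-free $u,v,\chi$, define
$$\begin{aligned}
\mathit{in}(u,\chi)&=\chi\vee\mathbf X(\neg u\,\mathbf U\,(\neg u\wedge\chi)),\\
\mathit{next}(u,\chi)&=\mathbf X(\neg u\,\mathbf U\,(u\wedge\chi)),\\
\mathit{hit}(v,\chi)&=\mathbf{GF}(v\wedge\chi\wedge\mathbf X(\chi\,\mathbf U\,v)),\\
\mathit{eng}(u,v,\chi)&=\mathbf{FG}\big(u\to\mathit{in}(u,\ v\wedge\chi\wedge\mathbf X((\chi\wedge\neg u)\,\mathbf U\,v))\big).
\end{aligned}$$
Suppose that $u$ and $v$ hold infinitely often. At the start of a $u$-block, $\mathit{in}(u,\chi)$ says that $\chi$ holds somewhere in the block, and $\mathit{next}(u,\chi)$ says that it holds at the start of the following block. The formula $\mathit{hit}(v,\chi)$ says that $\chi$ holds throughout infinitely many $v$-blocks. Finally, $\mathit{eng}(u,v,\chi)$ says that almost every $u$-block contains a $v$-block throughout which $\chi$ holds.

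The next result transcribes known combinatorial characterizations into HyperQPTL. Here, $\mathcal M$ is the ideal of meager sets.

**Theorem 1.** *Each of $\mathfrak s,\mathfrak r,\mathfrak b,\mathfrak d,\mathrm{cov}(\mathcal M)$ is $\mu(\varphi)$ for a sentence with prefix $\forall q.\,\exists\pi$. Each of $\mathrm{non}(\mathcal M),\mathrm{add}(\mathcal M),\mathrm{cof}(\mathcal M)$ is $\mu(\varphi)$ for a sentence with prefix $\forall q.\,\forall q'.\,\exists\pi$.*

*Proof.* We use the following matrices.

| $\mu$ | matrix |
|---|---|
| $\mathfrak s$ | $\mathbf{GF}q\to(\mathbf{GF}(q\wedge\mathtt l_\pi)\wedge\mathbf{GF}(q\wedge\neg\mathtt l_\pi))$ |
| $\mathfrak r$ | $\mathbf{GF}\mathtt l_\pi\wedge(\mathbf{FG}(\mathtt l_\pi\to q)\vee\mathbf{FG}(\mathtt l_\pi\to\neg q))$ |
| $\mathfrak b$ | $\mathbf{GF}\mathtt l_\pi\wedge(\mathbf{GF}q\to\neg\mathit{eng}(q,\mathtt l_\pi,\top))$ |
| $\mathfrak d$ | $\mathbf{GF}\mathtt l_\pi\wedge(\mathbf{GF}q\to\mathit{eng}(\mathtt l_\pi,q,\top))$ |
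| $\mathrm{cov}(\mathcal M)$ | $\mathbf{GF}\mathtt l_\pi\wedge\neg\mathit{hit}(\mathtt l_\pi,q\leftrightarrow\mathtt r_\pi)$ |
| $\mathrm{non}(\mathcal M)$ | $\mathbf{GF}q\to\mathit{hit}(q,q'\leftrightarrow\mathtt r_\pi)$ |
| $\mathrm{add}(\mathcal M)$ | $\mathbf{GF}\mathtt l_\pi\wedge(\mathbf{GF}q\to\neg\mathit{eng}(q,\mathtt l_\pi,q'\leftrightarrow\mathtt r_\pi))$ |
| $\mathrm{cof}(\mathcal M)$ | $\mathbf{GF}\mathtt l_\pi\wedge(\mathbf{GF}q\to\mathit{eng}(\mathtt l_\pi,q,q'\leftrightarrow\mathtt r_\pi))$ |

The first two rows are the definitions of the splitting and the reaping number. Say that one partition into blocks dominates another if almost every block of the former contains a block of the latter. Then $\mathfrak b$ and $\mathfrak d$ are the least sizes of an undominated and of a dominating family of partitions [4, Theorem 2.10]. This gives the next two rows.

A *chopped real* is a binary $\omega$-word together with a partition into blocks. A word *matches* it if the two words agree on infinitely many blocks. A set is meager if and only if some chopped real is matched by none of its elements. Moreover, every word matching $c$ matches $c'$ if and only if almost every block of $c$ contains a block of $c'$ on which the words of $c$ and $c'$ agree [4, Theorem 5.2 and Proposition 5.3]. Reading $(\mathtt r_\pi,\mathtt l_\pi)$ and $(q',q)$ as chopped reals, the last four rows are thus the definitions of the respective cardinals. ∎

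## 4 Tame Sentences

In this section, we prove the gap theorem and then determine how hard it is to tell its two cases apart. For $k\ge1$, let
$$P_k=\{y\in\Gamma^\omega\mid y(i+k)=y(i)\text{ for almost all }i\}.$$
This set is countable, $\omega$-regular, and closed under $=^*$.

### 4.1 From Periodic Words to Arbitrary Words

Our plan is to show that a way of refuting a sentence on every $P_k$ can be turned into one that refutes it on any set of fewer than $\mathfrak p$ traces. The starting point is that every trace looks periodic for the length of one period. For $a<b$ and an $\omega$-word $w$, define
$$w^{a,b}=w[0,a)\,(w[a,b))^\omega\qquad\text{and}\qquad B^{a,b}=\{a+(b-a)\cdot k!\mid k\ge2\}.$$

**Lemma 1.** *Let $a<b$ and $\ell=b-a$, let $w$ be ultimately periodic, and let $h$ be a morphism. Then the word $w[t,t+\ell)$ and the value $h(w[t+\ell,t'))$ are both constant for large $t<t'$ in $B^{a,b}$. In particular, $w$ has a type along $B^{a,b}$.*

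*Proof.* Let $r>\ell$ be an eventual period of $w$. All large $t\in B^{a,b}$ are congruent modulo $r$. So the suffix of $w$ starting at $t$ is $(uu')^\omega$ for fixed words with $|u|=\ell$ and $|uu'|=r$. Hence $h(w[t+\ell,t'))=h(u')\,h(uu')^{m-1}$ with $m=(t'-t)/r$. For large $t<t'$, the number $m$ is large and divisible by the eventual period of the sequence of powers of $h(uu')$. So the value is constant. ∎

Let $J$ be an index set with $|J|\le\mathfrak c$. A *test* $c$ consists of an $\omega$-word $g_c$, a finite tuple of $k\ge0$ indices from $J$, and a morphism $h_c$. The morphism reads tuples made up of a word over the alphabet of $g_c$ and $k$ words over $\Gamma$. For a family $v=(v_j)_{j\in J}$ of words, $v_c$ denotes the tuple selected by the indices of $c$.

The following lemma is the core of the argument. It merges solutions for the periodic versions of the words $g_c$ into a single solution for the words themselves.

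**Lemma 2.** *Let $C$ be a set of fewer than $\mathfrak p$ tests. For all $a<b$, let $\xi^{a,b}=(\xi^{a,b}_j)_{j\in J}$ be a family of ultimately periodic words in $\Gamma^\omega$. Then there are an infinite $A\subseteq\mathbb N$ and a family $\xi=(\xi_j)_{j\in J}$ of words in $\Gamma^\omega$ such that, for every $c\in C$ and with respect to $h_c$,*

- *$(g_c,\xi_c)$ has a tail $e_c$ along $A$, and*
- *for large $a<b$ in $A$, the word $(g_c^{a,b},\xi^{a,b}_c)$ has tail $e_c$ along $B^{a,b}$.*

*Proof.* Fix $a<b$ and $\ell=b-a$. By Lemma 1, let $u_j^{a,b}$ be the word $\xi_j^{a,b}[t,t+\ell)$ for large $t\in B^{a,b}$. Let $m_c(a,b)$ be the value of $h_c$ on $(g_c^{a,b},\xi_c^{a,b})[t+\ell,t')$ for large $t<t'$ in $B^{a,b}$, and put
$$d_c(a,b)=h_c(g_c[a,b),u_c^{a,b}).$$
As $g_c^{a,b}[t,t+\ell)=g_c[a,b)$ for $t\in B^{a,b}$, the tail of $(g_c^{a,b},\xi_c^{a,b})$ along $B^{a,b}$ is $d_c(a,b)\,m_c(a,b)$.

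For finite $D\subseteq C$, we collect the values that can be realized simultaneously on $[a,b)$:
$$H_D(a,b)=\big\{(h_c(g_c[a,b),v_c))_{c\in D}\ \big|\ v\in(\Gamma^{b-a})^J\big\}.$$
With componentwise multiplication, $H_D(a,b)\,H_D(b,b')=H_D(a,b')$. There are fewer than $\mathfrak p$ maps $d_c$, $m_c$, and $H_D$. By (P2), there is an infinite $A_0$ such that each of them is constant for large $a<b$ in $A_0$. We denote the constant values by $d_c$, $m_c$, and $H_D$ as well. Then $H_DH_D=H_D$. Also, $e_c=d_cm_c$ is a tail and hence idempotent.

We claim that
$$(m_c)_{c\in D}\in H_D\quad\text{for every finite }D\subseteq C.\tag{1}$$
Take large $a<b$ in $A_0$ and then large $t<t'$ in $B^{a,b}$. Cut $[t+\ell,t')$ into pieces of length $\ell=b-a$. On each piece, $g_c^{a,b}$ reads $g_c[a,b)$. So $(m_c)_{c\in D}$ is a product of elements of $H_D(a,b)=H_D$, which proves (1).

Next, we realize the values $m_c$ on infinitely many intervals. By (P3), fix countable dense sets $V_\ell\subseteq(\Gamma^\ell)^J$. Let $\Omega$ be the countable set of triples $(a,b,v)$ with $a<b$ in $A_0$ and $v\in V_{b-a}$. For $c\in C$ and $k\in\mathbb N$, consider its subsets
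$$\Omega_c=\{(a,b,v)\mid h_c(g_c[a,b),v_c)=m_c\}\qquad\text{and}\qquad\Omega^k=\{(a,b,v)\mid a\ge k\}.$$
By (1) and density, each finite intersection of these sets contains a triple $(a,b,v)$ for all large $a<b$ in $A_0$, and so is infinite. Hence (P1) yields triples $(a_i,b_i,v^i)\in\Omega$ with $a_0<b_0<a_1<b_1<\cdots$ such that each $\Omega_c$ contains almost all of them.

It remains to fill the gaps between these intervals, for which we use the first periods of the periodic solutions. Define
$$\xi_j[a_i,b_i)=v^i_j\qquad\text{and}\qquad\xi_j[b_i,a_{i+1})=u_j^{b_i,a_{i+1}},$$
and define $\xi_j$ arbitrarily below $a_0$. For each $c$ and all large $i$, the value of $h_c$ on $(g_c,\xi_c)[b_i,b_{i+1})$ is $d_c(b_i,a_{i+1})\,m_c=e_c$. As $e_c$ is idempotent, $(g_c,\xi_c)$ has tail $e_c$ along $A=\{b_0,b_1,\ldots\}$. The second item holds because $A\subseteq A_0$. ∎

### 4.2 The Gap

Let $\Delta$ be an alphabet and let $L\subseteq(\Delta\times\Gamma^{2n})^\omega$. We say that a nonempty $T\subseteq\Gamma^\omega$ *wins* $L$ if
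$$\exists z\in\Delta^\omega\ \forall x_1\in\Gamma^\omega\ \exists y_1\in T\ \cdots\ \forall x_n\in\Gamma^\omega\ \exists y_n\in T:\quad(z,x_1,y_1,\ldots,x_n,y_n)\in L.$$

**Lemma 3.** *From a tame sentence $\varphi$, one can compute an $\omega$-regular $L$ such that the models of $\varphi$ are exactly the sets winning $L$.*

*Proof.* The matrix defines an $\omega$-regular language. We absorb into it all propositional quantifiers that are not followed by an $\exists_\pi$. By tameness, each remaining $\exists_q$ precedes all remaining $\forall_q$ or follows all of them. Those of the first kind commute to the front and form $z$. Those of the second kind commute to the end and are absorbed as well. Finally, we add vacuous quantifiers to obtain strict alternation, and we let each $\forall_q$ range over $\Gamma^\omega$, reading only one fixed proposition. ∎

Lemma 2 controls only tails. To control heads as well, we use iterated power semigroups, the usual algebraic counterpart of quantification.

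**Lemma 4.** *Let $L$ be $\omega$-regular. If some set $Y$ with $|Y|<\mathfrak p$ wins $L$, then some $P_k$ wins $L$.*

*Proof.* We view the condition as a game in which, starting from $z$, Refuter picks the $x_i$ and Verifier picks the $y_i$. A *position* is a tuple consisting of a word in $\Delta^\omega$ and at most $2n$ moves. Fix a $z$ witnessing that $Y$ wins $L$, and assume that no $P_k$ wins $L$. We construct a winning strategy for Refuter from $z$ against moves from $Y$, which is a contradiction.

*Morphisms.* Let $h_{2n}$ recognize $L$ and have values in $S_{2n}$. For $i<2n$, let $S_i$ be the semigroup of subsets of $S_{i+1}$, and define the morphism
$$h_i(w)=\{h_{i+1}(w,u)\mid u\in\Gamma^{|w|}\}.$$
Heads and tails of positions with $i$ moves refer to $h_i$. Suppose that, along some infinite set, a position $w$ has head $s$ and its extension $(w,u)$ has tail $e'$. Then the following hold along the same set:

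- **(a)** The head of $(w,u)$ is an element of $s$.
- **(b)** If $s'\in s$ and $s'e'=s'$, then $(w,u')$ has type $(s',e')$ for some $u'=^*u$.

Item (a) holds by definition. For (b), take a large $t$ in the set and replace $u[0,t)$ by a word that realizes $s'\in h_i(w[0,t))$.

*The periodic games.* Let $a<b$. By assumption, Refuter wins from $z^{a,b}$ when Verifier moves in $P_{b-a}$. At an ultimately periodic position, Refuter's winning moves form an $\omega$-regular set. Hence he has a winning strategy $\sigma^{a,b}$ that only plays ultimately periodic words.

Let $J$ be the set of sequences $j=(y_1,s_1)\cdots(y_i,s_i)$ with $0\le i\le n$, $y_k\in Y$, and $s_k\in S_{2k}$. Then $|J|<\mathfrak p$. We write $j_k$ for the prefix of $j$ of length $k$. For $j$ of length $i$, we define a position $w_j^{a,b}$ with $2i$ moves that is consistent with $\sigma^{a,b}$.

- For the empty sequence, $w_\varepsilon^{a,b}=z^{a,b}$.
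- For $i<n$, let $\xi_j^{a,b}=\sigma^{a,b}(w_j^{a,b})$ and $w^{a,b}_{j(y,s)}=(w_j^{a,b},\xi_j^{a,b},y')$. Here $y'=^*y^{a,b}$ is chosen such that this position has head $s$ along $B^{a,b}$ if that is possible, and $y'=y^{a,b}$ otherwise.

Note that $y'\in P_{b-a}$ is a legal move. For $j$ of length $n$, let $\xi_j^{a,b}$ be any constant word.

*Transfer.* For each $j$ of length $i$, we introduce a test with word $(z,y_1,\ldots,y_i)$, indices $j_0,\ldots,j_{i-1}$, and morphism $h_{2i}$, reading the components in the order of play. If $i<n$, we introduce a second test with the additional index $j$ and morphism $h_{2i+1}$. Let $A$ and $\xi$ be given by Lemma 2.

By Lemma 1 and (P2), we may shrink $A$ such that the following holds for each $j$. For large $a<b$ in $A$, the position $w_j^{a,b}$ has a fixed type $\tau_j$ along $B^{a,b}$. Likewise, if $i<n$, the position $(w_j^{a,b},\xi_j^{a,b})$ has a fixed type $\tau'_j$.

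Say that a position *follows* $j=(y_1,s_1)\cdots(y_i,s_i)$ if it has the form $(z,x_1,y_1,\ldots,x_i,y_i)$ or $(z,x_1,y_1,\ldots,x_i,y_i,x_{i+1})$, with $x_{k+1}=^*\xi_{j_k}$ for all of Refuter's moves. As tails are preserved under $=^*$, Lemma 2 yields:

**(∗)** Along $A$, a position following $j$ has the tail of $\tau_j$ in the first case, and the tail of $\tau_j'$ in the second.

*The strategy.* Refuter maintains a sequence $j$ such that the current position $w$ follows $j$ and has type $\tau_j$ along $A$.

Initially, $j=\varepsilon$. By (∗), $z$ has a type $(s,e)$ along $A$. For large $a<b$ in $A$, we have $h_0(z[0,a))=s$ and $h_0(z[a,b))=e$. So $z^{a,b}$ has type $(s,e)$ along $B^{a,b}$, as required.

Now, let the invariant hold for some $j$ of length less than $n$, with $\tau_j=(s,e)$ and $\tau_j'=(s',e')$. Applying (a) in a periodic game gives $s'\in s$. By (∗), $(w,\xi_j)$ has tail $e'$. So by (b), Refuter can play some $x=^*\xi_j$ such that $(w,x)$ has type $(s',e')$.

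Let Verifier answer with $y\in Y$. The position $(w,x,y)$ follows every extension of $j$ by a pair with first component $y$. So it has a type $(s'',e'')$ by (∗), and $s''\in s'$ by (a). Put $j'=j(y,s'')$. Again by (∗), $e''$ is the tail of $\tau_{j'}$.

Consider large $a<b$ in $A$. Along $B^{a,b}$, the position $(w_j^{a,b},\xi_j^{a,b})$ has head $s'$. The position $(w_j^{a,b},\xi_j^{a,b},y^{a,b})=^*w_{j'}^{a,b}$ has tail $e''$. By (b), some finite modification of $y^{a,b}$ achieves the head $s''$. So $w_{j'}^{a,b}$ has head $s''$ by its definition. Thus $\tau_{j'}=(s'',e'')$, and the invariant holds for $j'$.

After $n$ rounds, the play has the same type as $w_j^{a,b}$ for large $a<b$ in $A$. The latter is a complete play consistent with $\sigma^{a,b}$, so it is not in $L$. As $h_{2n}$ recognizes $L$, Refuter wins. ∎

Combining Lemma 3 and Lemma 4 gives the gap theorem.

**Theorem 2.** *If a tame sentence has a model of size less than $\mathfrak p$, then $P_k$ is a model for some $k$. Hence, every satisfiable tame sentence $\varphi$ has $\mu(\varphi)\le\aleph_0$ or $\mu(\varphi)\ge\mathfrak p$.*

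Lemma 4 with $n=1$ gives the same dichotomy for the least size of a set $Y$ with $\forall x\,\exists y\in Y:(x,y)\in R$, for every $\omega$-regular relation $R$ for which such a set exists.

The theorem also shows that Theorem 1 does not extend to all of Cichoń's diagram. Let $\mathcal N$ be the ideal of null sets. It is consistent with ZFC that $\mathrm{add}(\mathcal N)=\mathrm{cov}(\mathcal N)=\aleph_1<\mathfrak p$. This is obtained by a finite support iteration of $\sigma$-centered forcings, which adds no random reals (see [2]).

**Corollary 1.** *If ZFC is consistent, then there is no tame sentence $\varphi$ for which ZFC proves $\mu(\varphi)=\aleph_1$. The same holds for $\mathrm{add}(\mathcal N)$ and for $\mathrm{cov}(\mathcal N)$ in place of $\aleph_1$.*

### 4.3 Countable Satisfiability

A tame sentence is satisfiable if and only if $\Gamma^\omega$ is a model, which is decidable. We now show that the existence of a countable model is undecidable. Quantification over ultimately periodic sets is known to make monadic second-order logic undecidable [5]. Our reduction needs just one universal and one existential quantifier.

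**Lemma 5.** *From a two-counter machine, one can compute a satisfiable sentence $\forall q.\,\exists\pi.\,\psi$ that has a finite model if the machine halts from zero counters, and no countable model otherwise.*

*Proof.* We add a third counter that is incremented in every step. Let the instructions be $1,\ldots,m$, where $1$ is initial and never revisited, and $m$ is the halting instruction. The current instruction and the zero tests determine the next instruction and a change in $\{-1,0,1\}$ for each counter. Put $K=m+1$.

A *run* is a maximal interval of ones in $q$. A *record* consists of four consecutive runs of lengths $i$, $K+v_1$, $K+v_2$, $K+v_3$ with $1\le i\le m$ and $v_1,v_2,v_3\ge0$. It encodes the configuration $(i,v_1,v_2,v_3)$, and we call its last three runs *probes*. We say that $q$ is *well-formed* if the following hold:

- Its runs form an infinite sequence of records.
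- The first record and infinitely many others have instruction $1$, and all records with instruction $1$ have counter values zero.
- Every other record has the instruction that the machine prescribes after the preceding record, which is not halting.

The records with instruction $1$ split $q$ into finite *rounds*. Well-formedness does not require the counter values to be updated correctly. This is checked by the traces, which we identify with sets $y\subseteq\mathbb N$ via $\mathrm{AP}=\{\mathtt l\}$. We say that $y$ *objects* to a record in the following two cases.

1. The record is not the last of its round, and for some counter, exactly one of $[a,b+\delta)$ and $[a',b')$ meets $y$. Here, $[a,b)$ and $[a',b')$ are the probes of this counter in the record and in the next one, and $\delta$ is the prescribed change.
2. The record is the last of its round, its third probe $[a,b)$ is disjoint from $y$, and $b\in y$.

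Let $\psi$ say that, if $q$ is well-formed, then $\pi$ objects to infinitely many records. All these conditions are first-order definable over $(\mathbb N,<)$, so an LTL formula $\psi$ can be computed [13]. The sentence is satisfiable, as the complement of a well-formed $q$ objects in every round.

Suppose that the machine halts after $N$ steps. Let $T$ consist of the residue classes modulo $k=K+N+1$. Assume that no $y\in T$ objects in some round of a well-formed $q$. We show by induction that the records of this round encode an initial part of the true computation. If a record is correct and not the last one, then $[a,b+\delta)$ has the correct length for the next probe, and this length is less than $k$. As $[a',b')$ meets the same residue classes, it has the same length. Consequently, the third probe $[a,b)$ of the last record is shorter than $k$, and the class of $b$ objects. This is a contradiction. So every round draws an objection, and some element of the finite set $T$ objects infinitely often. Thus $T$ is a model.

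Suppose that the machine does not halt, and let $T=\{y_0,y_1,\ldots\}$. Fix $n$. By compactness, there is an infinite set of positions along which the suffixes of each of $y_0,\ldots,y_n$ converge, say to $y_0^\infty,\ldots,y_n^\infty$. Choose $N$ such that $K+N$ is not the least element of any $y_i^\infty$. There are infinitely many positions $a$ with
$$y_i[a,a+K+N+1)=y_i^\infty[0,K+N+1)\quad\text{for all }i\le n.$$
Write the configurations $0,\ldots,N$ of the computation as a round in which every probe starts at such a position. This can be done arbitrarily far to the right.

No $y_i$ with $i\le n$ raises an objection of the first kind, as it has the same content on the two intervals being compared. None raises an objection of the second kind, as the last probe has length $K+N$. Concatenating such rounds for $n=0,1,\ldots$ yields a well-formed $q$ to which each $y_i$ objects only finitely often. So $T$ is not a model. ∎

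**Theorem 3.** *Whether a tame sentence has a countable model is $\Sigma^0_1$-complete. Hardness holds for satisfiable sentences with prefix $\forall q.\,\exists\pi$.*

*Proof.* By Theorem 2, it suffices to search for a $k$ such that $P_k$ is a model. For each $k$, this is decidable, as $P_k$ is $\omega$-regular. Hardness follows from Lemma 5 and the $\Sigma^0_1$-hardness of halting for two-counter machines [17]. ∎

## 5 Beyond Tame Sentences

In this section, we construct sentences with $\mu(\varphi)=\aleph_1$ and then classify the prefixes.

### 5.1 Universal Trace Quantifiers

Consider the binary tree on the positive integers in which $n$ has the children $2n$ and $2n+1$. A *branch* is the set of nodes of an infinite path from the root. We say that $q\subseteq\mathbb N$ *predicts* a branch $\beta$ if, for almost all $n\in\beta$, we have $2n\in q$ if and only if $2n\in\beta$. The following observation is the standard construction of a perfect Luzin gap (see [21]).

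**Lemma 6.** *A set of branches is predicted by a single $q$ if and only if it is countable.*

*Proof.* A branch predicted by $q$ is determined by $q$ and any sufficiently large one of its nodes, so there are only countably many. Conversely, given $\beta_0,\beta_1,\ldots$, put $2n$ into $q$ if and only if $2n\in\beta_i$ for the least $i$ with $n\in\beta_i$. As distinct branches share only finitely many nodes, $q$ predicts every $\beta_i$. ∎

Thus, the Borel relation "$y$ is a branch not predicted by $x$" needs exactly $\aleph_1$ witnesses. So Lemma 4 does not extend to Borel relations if $\aleph_1<\mathfrak p$. We show that one universal trace quantifier suffices to exploit this example.

Let $\mathrm{AP}=\{\mathtt l,\mathtt r\}$. For $y\subseteq\mathbb N$, let $t_y$ be the trace on which $\mathtt l$ holds exactly on $y$ and $\mathtt r$ holds exactly on $\{2n\mid n\in y\}$. Define
$$\mathit{pred}(q,\pi)=\mathbf{FG}(\mathtt r_\pi\to(q\leftrightarrow\mathtt l_\pi)).$$
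For a branch $\beta$, this formula holds of $q$ and $t_\beta$ if and only if $q$ predicts $\beta$. For the rest of the section, fix a set $X$ of $\aleph_1$ branches.

**Lemma 7.** *For each of the prefixes $\forall_q\exists_\pi\forall_\pi$, $\forall_\pi\forall_q\exists_\pi$, and $\forall_q\forall_\pi\exists_\pi$, there is a sentence $\varphi$ with $\mu(\varphi)=\aleph_1$.*

*Proof.* For the first prefix, consider
$$\forall q.\ \exists\pi.\ \forall\pi'.\ \neg\mathit{pred}(q,\pi)\wedge\mathbf{FG}\big((\mathtt r_\pi\wedge\mathtt r_{\pi'})\to(\mathtt l_\pi\leftrightarrow\mathtt l_{\pi'})\big).$$
The set $\{t_\beta\mid\beta\in X\}$ is a model. The first conjunct can be satisfied by Lemma 6, and the second holds as distinct branches share only finitely many nodes.

Now, let $T$ be countable. Enumerate those traces in $T$ that satisfy the second conjunct together with every $\pi'\in T$. At each position, let $q$ copy $\mathtt l$ from the first enumerated trace on which $\mathtt r$ holds there, if there is one. Each enumerated trace conflicts with its finitely many predecessors at only finitely many positions, so it satisfies $\mathit{pred}$ with $q$. Hence $T$ is not a model.

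For the other two prefixes, define
$$\begin{aligned}
\mathit{dbl}(\pi,\pi')&=(\mathtt l_\pi\leftrightarrow\mathtt r_\pi)\wedge\mathbf X\neg\mathtt r_\pi\wedge\mathbf G\big((\mathtt l_{\pi'}\leftrightarrow\mathbf X\mathtt l_\pi)\wedge(\mathtt r_{\pi'}\leftrightarrow\mathbf{XX}\mathtt r_\pi)\big),\\
\mathit{br}(\pi)&=\neg\mathtt l_\pi\wedge\mathbf X\mathtt l_\pi\wedge\mathbf{XG}\big(\mathbf X\mathtt l_\pi\to(\mathtt r_\pi\vee\mathbf X\mathtt r_\pi)\big)\wedge\mathbf G\big(\mathtt r_\pi\to(\mathtt l_\pi\leftrightarrow\neg\mathbf X\mathtt l_\pi)\big).
\end{aligned}$$
On $t_y$, the formula $\mathit{br}$ says that $y$ omits $0$, contains the root, is closed under parents, and contains exactly one child of each of its elements. That is, it says that $y$ is a branch. Consider
$$\forall\pi.\ \forall q.\ \exists\pi'.\ \big(q\to\mathit{dbl}(\pi,\pi')\big)\wedge\big(\neg q\to(\mathit{br}(\pi')\wedge\neg\mathit{pred}(q,\pi'))\big),$$
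in which the first two quantifiers can be swapped. Write $y-k$ for $\{n\in\mathbb N\mid n+k\in y\}$. As $\mathit{dbl}$ holds of $t_y$ and $t_{y-1}$, Lemma 6 shows that $\{t_{\beta-k}\mid\beta\in X,\ k\in\mathbb N\}$ is a model of size $\aleph_1$.

Conversely, in a model, every trace has a $\mathit{dbl}$-successor. An induction on $n$, for all traces simultaneously, shows that $\mathtt r$ holds at $2n$ if and only if $\mathtt l$ holds at $n$, and that $\mathtt r$ fails at $2n+1$. So every trace has the form $t_y$. If the model were countable, then some $q$ would predict all branches occurring in it, and we could assume $0\notin q$. For this $q$, there would be no suitable $\pi'$. ∎

### 5.2 Alternating Propositional Quantifiers

The remaining pattern has no universal trace quantifier. Here, we use the following consequence of MA and $\aleph_1<\mathfrak c$ [14, Section III.3]: in a partial order without uncountable antichains, every uncountable set has an uncountable subset all of whose finite subsets have a common lower bound.

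**Lemma 8.** *There is a sentence with prefix $\forall_q\exists_q\forall_q\exists_\pi$ that has no countable model and, assuming MA and $\aleph_1<\mathfrak c$, has a model of size $\aleph_1$.*

*Proof.* Let $\mathrm{AP}=\{\mathtt l\}$, identify traces with subsets of $\mathbb N$, and consider
$$\forall q.\ \exists q'.\ \forall q''.\ \exists\pi.\ \mathbf{GF}q\to\mathbf{GF}\Big(q\wedge\neg\big(\mathit{in}(q,q''\wedge\mathtt l_\pi)\leftrightarrow\mathit{next}(q,\mathit{in}(q,q'\wedge\mathtt l_\pi))\big)\Big).$$
A set $T$ is a model if and only if the following holds. For every sequence of blocks $I_n=[i_n,i_{n+1})$ there is a set $Z$ such that, for every set $W$, some $y\in T$ violates
$$y\cap W\cap I_n\ne\emptyset\iff y\cap Z\cap I_{n+1}\neq\emptyset\tag{2}$$
for infinitely many $n$.

First, let $T=\{y_0,y_1,\ldots\}$. The *$m$-column* at a position $j$ is the tuple $(y_0(j),\ldots,y_m(j))$. A column is *recurrent* if it occurs at infinitely many positions. Choose the blocks such that every recurrent $n$-column occurs in $I_n$. Given $Z$, pick for each $j\in Z\cap I_{n+1}$ a position $k(j)\in I_n$ whose $n$-column has a longest possible common prefix with that of $j$. Let $W$ be the set of all $k(j)$.

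Fix $m$. For large $n$, the $m$-column at each $j\in I_{n+1}$ is recurrent, and hence extends to a recurrent $n$-column. Therefore $y_m(k(j))=y_m(j)$ for all $j\in Z\cap I_{n+1}$, and $y_m$ satisfies (2). So $T$ is not a model.

Now, assume MA and $\aleph_1<\mathfrak c$. We show that $X$ is a model. Fix blocks $I_n=[i_n,i_{n+1})$. Call a set of branches *thin* if there is no $n$ such that three of its elements agree below $i_n$ and differ pairwise on $I_n$. Order the finite thin subsets of $X$ by reverse inclusion.

Among uncountably many finite thin sets, there are two sets $F,F'$ and an $n$ with the following properties: restriction to $[0,i_n)$ is injective on $F$ and on $F'$, and it has the same image on both. Then $F\cup F'$ is thin. Indeed, on the blocks before $I_n$ it behaves like $F$, and at most two of its elements agree below $i_n$. So there is no uncountable antichain. Applying the consequence of MA stated above to the singletons yields an uncountable thin $X'\subseteq X$.

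For distinct branches, let $d(\beta,\beta')$ be the least position at which they differ. Put
$$Z=\{d(\beta,\beta')\mid\beta\ne\beta'\text{ in }X'\}.$$
We claim that, if $\beta,\beta'\in X'$ and $d=d(\beta,\beta')\in I_n$, then exactly one of $\beta$ and $\beta'$ meets $Z\cap I_n$.

Say $d\in\beta\setminus\beta'$, so that $\beta$ meets $Z\cap I_n$. Suppose that $\beta'$ contains some $d'=d(\gamma,\gamma')\in I_n$, where $\gamma,\gamma'\in X'$ and $d'\in\gamma$. Two branches containing $d'$ agree up to $d'$. Hence $\beta,\beta',\gamma,\gamma'$ all agree below $i_n$. By thinness, $\{\beta\cap I_n,\beta'\cap I_n\}=\{\gamma\cap I_n,\gamma'\cap I_n\}$. So $d'=d$, which contradicts $d\notin\beta'$. This proves the claim.

Finally, suppose that for some $W$, every branch in $X'$ satisfies (2) for almost all $n$. Then there are an $n_0$ and distinct $\beta,\beta'\in X'$ that both satisfy (2) for all $n\ge n_0$ and that agree below $i_{n_0+1}$. We have $d(\beta,\beta')\in I_{n+1}$ for some $n\ge n_0$. The left-hand side of (2) has the same truth value for $\beta$ and $\beta'$, as they agree on $I_n$. By the claim, the right-hand side does not. This contradiction shows that $X$ is a model. ∎

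### 5.3 The Classification

Call a prefix *wild* if it has one of $\forall_q\exists_\pi\forall_\pi$, $\forall_\pi\forall_q\exists_\pi$, $\forall_q\forall_\pi\exists_\pi$, and $\forall_q\exists_q\forall_q\exists_\pi$ as a subsequence.

**Theorem 4.** *If the prefix of a satisfiable sentence $\varphi$ is not wild, then $\mu(\varphi)\le\aleph_0$ or $\mu(\varphi)\ge\mathfrak p$. Assuming MA and $\aleph_1<\mathfrak c$, the following are equivalent for every prefix:*

1. *The prefix is wild.*
2. *Some sentence with this prefix has $\mu(\varphi)=\aleph_1$.*
3. *Some sentence with this prefix has $\aleph_0<\mu(\varphi)<\mathfrak c$.*

*Proof.* Let $\varphi$ be satisfiable with a prefix that is not wild. If no $\forall_q$ precedes an $\exists_\pi$, we argue as for HyperLTL [10]. Fix a model and Skolem functions for it. The functions for trace variables have only traces as arguments. Closing a single trace under them yields a countable set, and the same Skolem functions witness that this set is a model.

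Otherwise, the prefix has the subsequence $\forall_q\exists_\pi$. An occurrence of $\forall_\pi$ before, between, or after these two quantifiers would create one of the first three patterns. As the fourth pattern is absent too, $\varphi$ is tame and Theorem 2 applies. This proves the first statement.

MA implies $\mathfrak p=\mathfrak c$, so the first statement shows that (3) implies (1). Lemmas 7 and 8 show that (1) implies (2), as vacuous quantifiers can be inserted without changing the models. Finally, (2) implies (3) because $\aleph_1<\mathfrak c$. ∎

## 6 Conclusion

We have shown that the least model size of a tame HyperQPTL sentence is countable or at least $\mathfrak p$. In the countable case there is an $\omega$-regular model of ultimately periodic traces, and recognizing this case is $\Sigma^0_1$-complete. Assuming MA and $\aleph_1<\mathfrak c$, four quantifier patterns account for all failures of the continuum hypothesis for least model sizes.

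Three questions remain open. First, we do not know whether $\mathfrak p$ is the best bound in Theorem 2. By Theorem 1, it cannot be raised above $\min(\mathfrak s,\mathrm{add}(\mathcal M))$. Second, Theorem 1 and Corollary 1 settle for eight of the ten cardinals in Cichoń's diagram whether they are provably the least model size of a tame sentence. This leaves $\mathrm{non}(\mathcal N)$ and $\mathrm{cof}(\mathcal N)$. Third, we do not know whether the prefix $\forall_q\exists_q\forall_q\exists_\pi$ yields the value $\aleph_1$ in ZFC alone.
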